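# Parallel Synapses and the Order of Nonlinear Filters

Claude

*Autonomous unpublished manuscript*

**A single layer of sigmoidal neurons that receives its input through dynamic synapses can approximate every time-invariant filter with fading memory. The proof of this theorem of Maass and Sontag joins the input to each neuron by an unbounded number of parallel synapses. We ask what remains when each connection has at most $k$ synapses, while the number of neurons and the variety of time constants stay unlimited. Among filters that respond with any positive latency, such networks approximate exactly the same filters as Volterra polynomials of order $k$. With one synapse per connection, only affine ones are left. Without latency, a Volterra series is approximable precisely when its kernels satisfy an explicit partial differential equation. The worst-case error on Lipschitz filters is of order $1/k$, with matching upper and lower bounds. For the purely facilitating or purely depressing synapses of Tsodyks, Pawelzik, and Markram with a common utilization parameter, no fixed $k$ suffices even for a pure delay.**

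## 1 Introduction

The efficacy of a biological synapse depends on its recent input. In the model of facilitation that Maass and Sontag (2000) adapted from Varela et al. (1997), a synapse with input $u$ transmits

$$w\cdot u(t)\Big(1+\rho\int_0^\infty u(t-\tau)e^{-\tau/\gamma}\,d\tau\Big),\qquad w\in\mathbb R,\quad \rho,\gamma>0. \tag{1.1}$$

They proved that one layer of sigmoidal gates with such synapses can approximate any time-invariant filter with fading memory, so that further layers add nothing.

The network in their Figure 1 is wired in the usual way, with one synapse from each input to each gate. The network in their proof is different. As their definition permits, each gate receives the *same* input through many synapses with different time constants, and the number of these synapses grows as the error shrinks. Is this multiplicity needed? One might expect that it can be traded for width, since gates with a single synapse each already determine the entire input history between them.

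We show that this trade is impossible, and we determine what $k$ synapses per connection can do. If a filter ignores some interval of the most recent past, however short, the least sufficient $k$ is exactly its Volterra order (theorem 1). If an immediate response is allowed, higher orders can occur, but their kernels must be annihilated by a Vandermonde differential operator (theorem 2). The worst-case error for Lipschitz filters is of order $1/k$ (theorem 3). Letting each of arbitrarily many gates choose its own $k$ time constants therefore gains only a constant factor over making them all share the same $k$.

Previous universality results for filters let the nonlinearity combine an unbounded number of linear states (Boyd & Chua, 1985; Wang & Xue, 2023; Álvarez-López, Ortega, & Rossmannek, 2026), or allow filters of unbounded order in each branch of a parallel cascade (Korenberg, 1991). Architectures with a bounded amount of dynamics per connection have been proposed from Back and Tsoi (1991) to Deng et al. (2025). We know of no earlier description of what a layer of this kind approximates at unlimited width.

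The closest mathematical precedent concerns ridge functions on $\mathbb R^n$. Those with directions in a prescribed set span a dense subspace if and only if no nonzero homogeneous polynomial vanishes on that set (Vostrecov & Kreines, 1961; Lin & Pinkus, 1993; see also Diaconis & Shahshahani, 1984). Our lemma 2 combines this idea with the classical rank bound for Hankel matrices of exponential sums. Theorem 2 also uses a result of Kleitman and Lovász on graph polynomials. Known lower bounds for ridge approximation limit the number of terms and leave the directions free (Maiorov, 1999; Geuchen, Salanevich, Schavemaker, & Voigtlaender, 2024). Theorem 3 needs a different argument, because neither the number of terms nor their coefficients are limited.

Section 2 defines the networks and derives the basic identity. Section 3 contains the characterizations and the error bounds. Section 4 treats other models for the dynamics, and section 5 concludes.

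## 2 Basic Concepts

Fix $0<B_0<B_1$ and $B_2>0$, and put $\bar B=(B_0+B_1)/2$. Inputs are functions $u:\mathbb R\to[B_0,B_1]$ with Lipschitz constant at most $B_2$. The *history* of $u$ at time $t$ is $x(\tau)=u(t-\tau)$, $\tau\ge0$. The set $X$ of histories is convex, and compact under locally uniform convergence.

Time-invariant filters with fading memory correspond to continuous functions on $X$ (Maass & Sontag, 2000, section 2). From now on a *filter* is an element of $C(X)$, and approximation is uniform on $X$. We write

$$\hat x(\lambda)=\int_0^\infty x(\tau)e^{-\lambda\tau}d\tau,\qquad \|x\|_T=\max_{0\le\tau\le T}|x(\tau)|.$$

The activation function $\sigma$ is continuous and not a polynomial. By Leshno, Lin, Pinkus, and Schocken (1993), the functions $\sigma(w_0+w\cdot v)$ then span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R^n$.

**Definition 1.** A *gate with $k\ge1$ synapses* is a filter

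$$\sigma\Big(w_0+\sum_{i=1}^k w_i\,x(0)\big(1+\rho_i\hat x(\lambda_i)\big)\Big),\qquad w_i\in\mathbb R,\quad\rho_i,\lambda_i>0 .$$

The closed linear span of these gates is denoted by $A_k$.

Thus $A_k$ consists of the filters that single-layer networks approximate with at most $k$ synapses per connection. All parameters, including the time constants $\gamma_i=1/\lambda_i$, may vary from gate to gate.

**Definition 2.** A *Volterra term of order $d$* is a filter $\int x(\tau_1)\cdots x(\tau_d)\,dh(\tau)$ whose *kernel* $h$ is a symmetric finite signed measure on $(0,\infty)^d$. Constants have order 0. A *Volterra polynomial of order $k$* is a sum of terms of order at most $k$. A filter $F$ has *latency* if there is an $\ell>0$ such that $F(x)=F(x')$ whenever $x=x'$ on $[\ell,\infty)$.

**Remark 1.** For purposes of approximation, kernels may be taken smooth. Let $\kappa\in C_c^\infty(0,\varepsilon)$ be a probability density, and put

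$$h_\varepsilon(\tau)=\int\prod_i\kappa(s_i-\tau_i)\,dh(s),\qquad \tau\in[0,\infty)^d .$$

This function and all its derivatives are bounded and integrable. The average $\int_0^\infty\kappa(s-\tau)x(\tau)d\tau$ is bounded by $B_1$, and it is within $B_2\varepsilon$ of $x(s)$ for $s\ge\varepsilon$. Hence the Volterra term of $h_\varepsilon$ converges to that of $h$. Any homogeneous linear differential equation with constant coefficients that $h$ satisfies in $(0,\infty)^d$ is inherited by $h_\varepsilon$.

**Lemma 1.** *$A_k$ is the closed linear span of the filters*

$$f\big(x(0),\hat x(\lambda_1),\dots,\hat x(\lambda_k)\big),\qquad\lambda_i>0, \tag{2.1}$$

*where $f$ ranges over the continuous functions or, equivalently, over the polynomials.*

**Proof.** Every gate has the form 2.1. Conversely, fix the $\lambda_i$, and put $v_0=x(0)$ and $v_i=x(0)\hat x(\lambda_i)$. Given $c_0,\dots,c_k>0$, the choice $w_i=c_0/k$, $\rho_i=c_i/w_i$ makes the total synaptic input equal to $c\cdot v$. These weights may be multiplied by any common factor, so $(c\cdot v)^d\in A_k$ for all $d$. Since $c$ ranges over an open set, $A_k$ contains all monomials in $v$, and hence all continuous functions of $v$. Finally, $\hat x(\lambda_i)=v_i/v_0$ and $v_0\ge B_0>0$. ∎

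**Remark 2.**

1. Confining the time constants to an interval of positive length does not change $A_k$. For polynomial $f$, the integral of 2.1 against a measure on $X$ is analytic in the $\lambda_i$, so the claim follows from the Hahn–Banach theorem.
2. Suppose there are $n$ inputs and each gate has $k$ synapses from each of them. The same proof shows that the approximable filters form the closed span of the products $F_1(x_1)\cdots F_n(x_n)$ with $F_i\in A_k$. We therefore consider one input only.

We will need derivatives of filters that are merely continuous. Call a history *inner* if its values lie in a compact subset of $(B_0,B_1)$ and its Lipschitz constant is less than $B_2$. A *direction* is a compactly supported Lipschitz function $\phi$ on $[0,\infty)$, and $\partial_\phi$ denotes differentiation along it.

Let $Q$ be a polynomial in operators $\partial_\phi$ whose directions lie in a finite-dimensional space $W$. We write $QF=0$ if, for every inner $x$, the operator $Q$ annihilates $v\mapsto F(x+v)$ as a distribution on the open convex set $\{v\in W: x+v\text{ is inner}\}$. By Fubini's theorem and the continuity of $F$, the choice of $W$ is immaterial. The operators with $QF=0$ form an ideal, and each such equation is preserved under uniform limits of filters.

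**Lemma 2.** *Let $\phi_{ij}$, $0\le i,j\le k$, be directions with $\phi_{ij}(0)=0$. Assume that the matrix $(\hat\phi_{ij}(\lambda))$ has rank at most 1 for every $\lambda>0$. Then $\det(\partial_{\phi_{ij}})F=0$ for all $F\in A_k$.*

**Proof.** It suffices to consider 2.1 with polynomial $f$. There $\partial_{\phi_{ij}}$ acts on $f$ as $\sum_{r=1}^k\hat\phi_{ij}(\lambda_r)\partial_r$. The polynomial $\det\big(\sum_r\hat\phi_{ij}(\lambda_r)\xi_r\big)$ vanishes identically, because its matrix has size $k+1$ and rank at most $k$. ∎

## 3 Computations with $k$ Synapses per Connection

**3.1 Characterizing the Filters with Latency.** Any filter followed by a transmission delay has latency. For such filters, the number of synapses per connection and the Volterra order are the same measure of complexity.

**Theorem 1.** *For a filter $F$ with latency, the following conditions are equivalent:*

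*(a) $F\in A_k$.*

*(b) $F$ can be approximated by Volterra polynomials of order $k$.*

*(c) On every line segment in $X$, $F$ is a polynomial of degree at most $k$.*

**Corollary 1.** *The inclusions $A_1\subset A_2\subset\cdots$ are all strict. For $T>0$, the filter $u(t-T)^{k+1}$ lies in $A_{k+1}$ but not in $A_k$. In contrast, networks with two layers of gates and one synapse per connection approximate every filter.*

In particular, the only filters with latency in $A_1$ are the affine ones. By remark 2, one layer with single synapses can approximate the cross-correlation term $u_1(t-1)u_2(t-2)$. It cannot approximate the autocorrelation term $u(t-1)u(t-2)$.

**Proof of Theorem 1.** We use the intermediate condition

$$\partial_{\psi_0}\cdots\partial_{\psi_k}F=0\quad\text{for all directions }\psi_0,\dots,\psi_k. \tag{3.1}$$

*(a) implies 3.1.* Let $\ell$ be the latency and $\Delta=\ell/(k+2)$. Say that a direction has *position* $n\in\{0,1,\dots\}$ if it is supported in $[n\Delta,(n+2)\Delta]$. By a smooth partition of unity and multilinearity, we may assume that each $\psi_j$ has a position $n_j$. We use induction on $(n_0,\dots,n_k)$ in lexicographic order.

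If some $n_j\le k$, then $\psi_j$ vanishes on $[\ell,\infty)$, and already $\partial_{\psi_j}F=0$. Otherwise extend the $\psi_j$ by zero and put

$$\phi_{ij}(\tau)=\psi_j\big(\tau-(j-i)\Delta\big).$$

This direction has position $n_j+j-i\ge1$. Its transform $e^{i\lambda\Delta}\cdot e^{-j\lambda\Delta}\hat\psi_j(\lambda)$ is a product of a factor depending on the row index $i$ and a factor depending on the column index $j$. Lemma 2 gives

$$\sum_\pi \operatorname{sgn}(\pi)\prod_{j=0}^k\partial_{\phi_{\pi(j)j}}\,F=0 .$$

The identity permutation contributes the operator in 3.1. For any other $\pi$, the least $j$ with $\pi(j)\ne j$ satisfies $\pi(j)>j$. The tuple of positions $(n_j+j-\pi(j))_j$ is therefore lexicographically smaller, and this term annihilates $F$ by induction. Equation 3.1 follows.

*(c) implies 3.1.* We have $\partial_\phi^{k+1}F=0$ for every direction $\phi$, and 3.1 follows by polarization.

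*3.1 implies (b).* For $0<\varepsilon<1$, let

$$\omega(\tau)=\max\Big\{0,\;1-\varepsilon-\frac{\varepsilon B_2\tau}{B_1-B_0}\Big\}.$$

For $x\in X$, the function $\bar B+\omega\cdot(x-\bar B)$ has Lipschitz constant at most $(1-\varepsilon/2)B_2$ and is inner. So is its piecewise linear interpolant $Px$ at the nodes $0,\varepsilon,2\varepsilon,\dots$. All $Px$ lie in $\bar B+W$, where $W$ is spanned by finitely many hat functions.

By 3.1, $F$ is a polynomial of degree at most $k$ on the inner part of $\bar B+W$. Thus $F(Px)$ is a polynomial of degree at most $k$ in finitely many samples $x(n\varepsilon)$. Replacing these samples by averages over short intervals approximates it by Volterra polynomials of order $k$. As $\varepsilon\to0$, we have $\sup_x\|Px-x\|_T\to0$ for every $T$. Since $F$ is uniformly continuous, $F\circ P\to F$.

*(b) implies (a) and (c).* By uniqueness of the Laplace transform, the exponentials $e^{-\lambda\cdot\tau}$ span a dense subspace of $L^1((0,\infty)^d)$. For $d\le k$, the corresponding filters $\hat x(\lambda_1)\cdots\hat x(\lambda_d)$ lie in $A_k$ by lemma 1. With remark 1 this gives (a). Condition (c) holds for Volterra polynomials of order $k$ and is preserved under limits. ∎

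**Proof of Corollary 1.** Only the last claim remains. By lemma 1, gates with one synapse separate the points of $X$. The Stone–Weierstrass theorem approximates any filter by a polynomial in finitely many of their outputs. A second layer with static weights approximates this polynomial. Static weights are uniform limits of the synapses 1.1 as $\rho\to0$. ∎

**3.2 Allowing an Immediate Response.** A single gate can have infinite Volterra order, so theorem 1 fails without latency. The additional filters are described by the operator

$$V_k=\prod_{1\le i<j\le k+1}\Big(\frac{\partial}{\partial\tau_j}-\frac{\partial}{\partial\tau_i}\Big).$$

Call a kernel $h$ of order $d$ *$k$-admissible* if $d\le k$, or if $V_kh=0$ as a distribution in $(0,\infty)^d$. For example, the 1-admissible kernels are those that depend only on $\tau_1+\dots+\tau_d$.

**Theorem 2.**

1. *$A_k$ is the closed linear span of the products $x(0)^mG(x)$, where $m\ge0$ and $G$ is a Volterra term with $k$-admissible kernel.*
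2. *Let $F=\sum_dF_d$ converge uniformly on $X$, where $F_d$ is a Volterra term of order $d$. Then $F\in A_k$ if and only if every kernel is $k$-admissible.*

For the linear-nonlinear cascades used to model sensory neurons, we obtain a dichotomy.

**Corollary 2.** *Let $g\neq0$ be a finite signed measure on $(0,\infty)$, and let $f$ be continuous on the interval $J=\{\int x\,dg: x\in X\}$. Then $f(\int x\,dg)$ lies in $A_k$ if and only if $f$ is a polynomial of degree at most $k$, or $g$ satisfies a nontrivial homogeneous linear differential equation with constant coefficients and order at most $k$.*

Consequently the limitations in theorems 1 and 3 also apply to parallel cascades with arbitrarily many branches, when each branch is a stable linear system of order at most $k$ followed by a static nonlinearity.

We use the following theorem of Kleitman and Lovász (Lovász, 1994; for a short proof, see Murai, Ohsugi, & Yanagawa, 2021). *Let $d>k$, and let $Z\subset\mathbb R^d$ be the set of points with at most $k$ distinct coordinates. The ideal of polynomials vanishing on $Z$ is generated by the products $V_S(\zeta)=\prod_{i<j,\ i,j\in S}(\zeta_j-\zeta_i)$ with $|S|=k+1$.*

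**Proof of Theorem 2.** We first show that a term with $k$-admissible kernel $h$ lies in $A_k$. The case $d\le k$ was settled in the proof of theorem 1 without using latency. Let $d>k$. By remark 1, we may assume that $h$ is smooth on $[0,\infty)^d$, and that it and its derivatives are bounded and integrable.

We claim that $h$ lies in the $L^2$-closed span of the functions $e^{-\lambda\cdot\tau}$ with $\lambda\in Z\cap(0,\infty)^d$. Let $q\in L^2$ be orthogonal to all of them. We must show that $q\perp h$.

Put $\zeta_i=1-(\lambda_i+\frac12)^{-1}\in(-1,1)$. For a polynomial $P$, let $L_P$ be the function with Laplace transform $P(\zeta)\prod_i(1-\zeta_i)$. The monomials give the products of Laguerre functions, which form an orthonormal basis. Hence $q=\sum_nL_{P_n}$ with $P_n$ homogeneous of degree $n$. The assumption on $q$ says that $\sum_nP_n(\zeta)=0$ on $Z\cap(-1,1)^d$. Since $Z$ is a cone, each $P_n$ vanishes on $Z$.

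By the Kleitman–Lovász theorem, it now suffices to show that $h\perp L_{V_SQ}$ for every polynomial $Q$ and every $S$ with $|S|=k+1$. From $\zeta_j-\zeta_i=(\lambda_j-\lambda_i)(1-\zeta_i)(1-\zeta_j)$ we get

$$V_S(\zeta)Q(\zeta)=V_S(\lambda)R(\zeta),\qquad R=Q\prod_{i\in S}(1-\zeta_i)^k .$$

The function $(1-\zeta_i)^{p+1}$ is the transform of $\tau_i^pe^{-\tau_i/2}/p!$. Thus $L_R$ is $e^{-\sum\tau_i/2}$ times a polynomial divisible by $\tau_i^k$ for every $i\in S$. Since $V_S$ has degree $k$ in each of these variables, integration by parts produces no boundary terms. This gives both $L_{V_SQ}=V_S(\partial)L_R$ and

$$\langle h,V_S(\partial)L_R\rangle=\pm\langle V_S(\partial)h,L_R\rangle=0,$$

where the last equality uses the symmetry of $h$. The claim is proved.

Multiplication by $e^{-\varepsilon\sum\tau_i}$ turns convergence in $L^2$ into convergence in $L^1$, and it preserves our family of exponentials. Each of these exponentials defines a filter of the form 2.1. Hence the term with kernel $e^{-\varepsilon\sum\tau_i}h$ lies in $A_k$. Letting $\varepsilon\to0$ gives the same for $h$.

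Part 1 now follows from lemma 1. Indeed, $A_k$ is closed under multiplication by $x(0)$. Conversely, the kernel of a monomial in $\hat x(\lambda_1),\dots,\hat x(\lambda_k)$ is an average of exponentials with at most $k$ distinct rates, so it is $k$-admissible.

It remains to prove necessity in part 2. For $\psi_0,\dots,\psi_k\in C_c^\infty(0,\infty)$, the derivative $\psi_j^{(i)}$ has transform $\lambda^i\hat\psi_j(\lambda)$. Lemma 2 gives $DF=0$ for

$$D=\det\big(\partial_{\psi_j^{(i)}}\big)_{0\le i,j\le k}. \tag{3.2}$$

Let $x$ be inner, and let $\chi$ be a test function supported near 0 in the span of these directions. Since $D$ is homogeneous, for all $r$ near 1 we have

$$0=\int F\big(r(x+v)\big)D\chi(v)\,dv=\sum_dr^d\int F_d(x+v)D\chi(v)\,dv .$$

Every coefficient of this power series vanishes, so $DF_d=0$. For $d>k$, differentiate this equation along further test functions $\psi_{k+1},\dots,\psi_{d-1}$. Vandermonde's determinant formula turns the result into

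$$d!\int V_k(\psi_0\otimes\dots\otimes\psi_{d-1})\,dh=0,$$

where $h$ is the kernel of $F_d$. Products of test functions determine a distribution, so $V_kh=0$. ∎

**Proof of Corollary 2.** If $f$ is a polynomial of degree at most $k$, theorem 2 applies directly. If $g,g',\dots,g^{(k)}$ are linearly dependent distributions, then $g$ is smooth and $\det(g^{(i)}(\tau_{j+1}))=0$. Every kernel $g^{\otimes d}$ is then $k$-admissible, and we may approximate $f$ by polynomials.

If these distributions are independent, choose the $\psi_j$ so that $\det(\int\psi_j^{(i)}dg)\ne0$. The operator 3.2 maps $f(\int x\,dg)$ to this determinant times $f^{(k+1)}(\int x\,dg)$. The values $\int x\,dg$ at inner histories cover the interior of $J$. Membership in $A_k$ therefore forces $f^{(k+1)}=0$ there. ∎

**3.3 The Size of the Error.** The preceding obstructions are algebraic, and they leave open whether the resulting error is exponentially small in $k$. We show that it is not. Let $\mathcal L_T$ be the class of filters with $|F(x)-F(x')|\le\|x-x'\|_T$ for all $x,x'\in X$.

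**Theorem 3.** *There are absolute constants $c,C>0$ such that for all $k\geq1$ and $T>0$,*

$$c\,\min\Big\{B_1-B_0,\frac{B_2T}{k}\Big\}\;\le\;\sup_{F\in\mathcal L_T}\operatorname{dist}(F,A_k)\;\le\;C\,\min\Big\{B_1-B_0,\frac{B_2T}{k}\Big\}.$$

*The upper bound is achieved by networks in which all gates use the same $k$ time constants.*

The upper bound uses a kernel of Jackson's type.

**Lemma 3.** *There is a linear map $R:\mathbb R^k\to C[0,T]$ such that every bounded $L$-Lipschitz function $y$ on $[0,\infty)$ satisfies*

$$\big\|R\big(\hat y(1/T),\dots,\hat y(k/T)\big)-y\big\|_T\le CLT/k,$$

*with $C$ absolute.*

**Proof.** Rescale time so that $T=1$. Let $m$ be the largest odd integer with $4(m-1)\le k-1$, and put $q(v)=(\sin(m\arcsin v)/v)^4$. This is a polynomial of degree $4(m-1)$. On $[-1,1]$ we have $0\le q(v)\le\min\{m^4,v^{-4}\}$, and $q(v)\ge(2m/\pi)^4$ for $|v|\le1/m$.

For $\tau\in[0,1]$ and $v_0=e^{-\tau}$, estimate $y(\tau)$ by

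$$\frac{\int_0^1q(v-v_0)\,y(-\log v)\,dv}{\int_0^1q(v-v_0)\,dv}.$$

This is linear in the numbers $\hat y(j)=\int_0^1v^{j-1}y(-\log v)dv$, $1\le j\le k$. The denominator is at least a constant times $m^3$. In $\int_0^1q(v-v_0)|\log v-\log v_0|\,dv$, the range $v\ge1/4$ contributes $O(m^2)$ and the range $v<1/4$ contributes $O(1)$. The error is therefore $O(L/m)=O(L/k)$. ∎

The lower bound rests on the next lemma. We construct $2^N$ separated probability densities and change them slightly, so that their actions on all networks span a space of dimension less than $2^N$.

**Lemma 4.** *There are absolute constants $C_0\in\mathbb N$ and $\eta>0$ with the following property. Let $N=C_0k$, and let $\mathcal G$ be the linear span of the functions*

$$f\Big(\sum_{n=0}^{N-1}a_nz_1^n,\ \dots,\ \sum_{n=0}^{N-1}a_nz_k^n\Big),\qquad f\text{ a polynomial},\quad z_i\in\mathbb R, \tag{3.3}$$

*of $a\in[-1,1]^N$. Then some function $\Phi$ on this cube is 1-Lipschitz for the max-norm and has distance at least $\eta$ from $\mathcal G$.*

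**Proof.** *Step 1: one coordinate.* Put $\delta=2^{-40}$. The derivatives of $e^{-v^2}$ span a dense subspace of $L^1(\mathbb R)$. Indeed, if a bounded $g$ is orthogonal to them, then $ge^{-v^2}$ has vanishing moments and an entire Fourier transform, so $g=0$.

Approximate the uniform densities on $[-2,-1]$ and $[1,2]$ within $\delta/2$ by combinations of these derivatives. Multiplying $e^{-v^2}$ by a smooth cutoff sufficiently far out changes each combination by less than $\delta/2$. After rescaling, we obtain $r\in(0,1/2)$, probability densities $\mu_0,\mu_1$ on $[-2r,-r]$ and $[r,2r]$, a function $\nu\in C_c^\infty(-1,1)$, and polynomials $P_0,P_1$ such that

$$\mu_j=P_j(\partial)\nu+\epsilon_j,\qquad\|\epsilon_j\|_1\le\delta .$$

Let $m$ bound the degrees of $P_0$ and $P_1$. Both $r$ and $m$ are absolute constants.

*Step 2: products.* For $s\in\{0,1\}^N$, let $\mu_s=\bigotimes_n\mu_{s_n}$. Then

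$$\mu_s=\sum_{S\subseteq\{0,\dots,N-1\}}\ \bigotimes_{n\in S}\epsilon_{s_n}\otimes\bigotimes_{n\notin S}P_{s_n}(\partial)\nu . \tag{3.4}$$

Let $\tilde\mu_s$ be the sum of the terms with $|S|\le N/10$. Since $\|P_j(\partial)\nu\|_1\le2$,

$$\|\mu_s-\tilde\mu_s\|_1\le4^N\delta^{N/10}\le\tfrac14 .$$

The number of pairs $(S,s|_S)$ with $|S|\le N/10$ is

$$\sum_{j\le N/10}\binom Nj2^j\le16^{N/10}\Big(1+\frac2{16}\Big)^N<\Big(\frac32\Big)^N .$$

*Step 3: counting dimensions.* Fix one such pair. The corresponding terms of 3.4 have the form $Q(\partial)\omega$. Here $\omega=\bigotimes_{n\in S}\epsilon_{s_n}\otimes\bigotimes_{n\notin S}\nu$ is fixed, and $Q$ is a polynomial of degree at most $d=mN$ in the variables outside $S$. Such a term acts on $G\in\mathcal G$ as $\int(Q(-\partial)G)\,\omega$. By the chain rule applied to 3.3, this functional is determined linearly by the polynomial

$$Q^*(\xi,z)=Q\Big(\Big(\sum_{i=1}^k\xi_iz_i^n\Big)_{n\notin S}\Big).$$

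The polynomial $Q^*$ has degree at most $d$ in $\xi$ and at most $dN$ in $z$. It is invariant under permutations of the pairs $(\xi_i,z_i)$, so it is determined by the coefficients of those $\xi^\alpha z^\beta$ with $\beta_1\le\dots\le\beta_k$.

There are at most $(d+k)^k/k!$ choices of $\alpha$. The numbers $\beta_i+i$ form a set of $k$ distinct positive integers with sum at most $dN+k^2$. Hence there are at most $\binom{dN+k^2}{k}/k!$ choices of $\beta$. The functionals belonging to our pair thus span a space of dimension at most

$$\frac{(d+k)^k(dN+k^2)^k}{k!^3}\le\big[e^3(mC_0+1)(mC_0^2+1)\big]^k .$$

Choose $C_0$ so large that the bracket is at most $(4/3)^{C_0}$. Summing over the pairs, we find that the $2^N$ functionals $\tilde\mu_s$ on $\mathcal G$ span a space of dimension less than $(3/2)^N(4/3)^N=2^N$.

*Step 4: the target.* There are therefore numbers $c_s$ with $\sum|c_s|=1$ such that $\sum c_s\tilde\mu_s$ annihilates $\mathcal G$. Put $\Phi=r\operatorname{sgn}c_s$ on the support of $\mu_s$. These supports are at mutual distance at least $2r$, so $\Phi$ has a 1-Lipschitz extension to the cube with $|\Phi|\le r$. If $G\in\mathcal G$ and $\|\Phi-G\|_\infty=\varepsilon$, then

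$$r=\sum_sc_s\int\Phi\,\mu_s\le\varepsilon+\Big|\sum_sc_s\int G\,(\mu_s-\tilde\mu_s)\Big|\le\varepsilon+\frac{r+\varepsilon}4 .$$

Hence $\varepsilon\ge\eta:=3r/5$. ∎

**Proof of Theorem 3.** Extend $F\in\mathcal L_T$ to a 1-Lipschitz function on $C[0,T]$. By lemmas 1 and 3, the filter $F(R(\hat x(1/T),\dots,\hat x(k/T)))$ lies in $A_k$ and is within $CB_2T/k$ of $F$. A suitable constant is within $B_1-B_0$ of $F$. This proves the upper bound.

For the lower bound, let $N=C_0k$ and $\Delta=T/N$. Let $b$ be the tent function on $[0,\Delta]$ of height $H=\frac12\min\{B_1-B_0,B_2\Delta\}$. The histories

$$x_a(\tau)=\bar B+\sum_{n=0}^{N-1}a_n\,b(\tau-n\Delta),\qquad a\in[-1,1]^N, \tag{3.5}$$

satisfy $\|x_a-x_{a'}\|_T=H\|a-a'\|_\infty$. Thus $F(x_a)=H\Phi(a)$ extends to a filter $F\in\mathcal L_T$. On the other hand, $x_a(0)=\bar B$ and

$$\hat x_a(\lambda)=\bar B/\lambda+\hat b(\lambda)\sum_na_ne^{-\lambda\Delta n}.$$

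By lemma 1, each element of $A_k$ restricts to a function of $a$ in the closure of $\mathcal G$. Lemma 4 gives $\operatorname{dist}(F,A_k)\ge\eta H$. ∎

## 4 Other Models for the Dynamics

**4.1 The Synapses of Tsodyks, Pawelzik, and Markram.** Fix a utilization parameter $\rho>0$ common to all synapses. Associate with each history the functions

$$E(\tau)=\exp\Big(-\rho\int_0^\tau x\Big),\qquad y=-E'=\rho xE .$$

In the mean-field model of Tsodyks, Pawelzik, and Markram (1998), as written in equations 3.1 and 3.5 of Maass and Sontag (2000), a facilitating synapse transmits $w\,x(0)\hat y(\lambda)$ and a depressing synapse transmits $w\rho\,x(0)\hat E(\lambda)$. Note that $\hat y(\lambda)=1-\lambda\hat E(\lambda)$.

Let $A_k^+$ and $A_k^-$ be the analogues of $A_k$ for these two kinds of synapse. Maass and Sontag proved that each of the two unions over $k$ is dense in $C(X)$. For fixed $k$, even the linear filters with latency are lost.

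**Theorem 4.**

1. *Every filter with latency in $A_k^+$ or $A_k^-$ is constant.*
2. *We have $c/k\le\sup_{F\in\mathcal L_T}\operatorname{dist}(F,A_k^\pm)\le C/k$, where $c,C>0$ depend only on $B_0,B_1,B_2,T$, and $\rho$.*

**Proof.** *Part 1.* Let $F\in A_k^\pm$ have latency $\ell$. Write $F(x)=\Psi(E)$, and let $\mathcal E$ be the set of functions $E$ that come from inner histories. Since $x=-E'/(\rho E)$, small perturbations within a finite-dimensional subspace of $C_c^\infty(0,\infty)$ keep $E$ in $\mathcal E$ and leave $x(0)$ unchanged.

Every gate is a function of $x(0),\hat E(\lambda_1),\dots,\hat E(\lambda_k)$, and perturbations of $E$ supported in $(0,\ell]$ do not affect $\Psi$. The proofs of lemma 2 and of equation 3.1 therefore apply to $\Psi$ with these smooth directions. So $\Psi$ is locally a polynomial of degree at most $k$ along each finite-dimensional space of them.

Fix $E\in\mathcal E$ and $\phi\in C_c^\infty(0,\infty)$, and let $p(a)=\Psi(E+a\phi)$ for small $a$. For large $M$, choose $\omega_M\in C_c^\infty(0,\infty)$ equal to 1 on $[\ell,M]$, independent of $M$ on $[0,\ell]$, and bounded in $C^2$ uniformly in $M$. The functions $E(1+a'\omega_M)+a\phi$ lie in $\mathcal E$ for all $(a,a')$ in a small square independent of $M$. On this square $\Psi$ is a polynomial of degree at most $k$.

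As $M\to\infty$, the corresponding histories converge in $X$. On $[\ell,\infty)$ their limit agrees with the history of $E+\frac a{1+a'}\phi$. Hence $p(a/(1+a'))$ is a polynomial in $(a,a')$ near the origin. Its coefficient of $a^j$ is a multiple of $(1+a')^{-j}$, so $p$ is constant near 0. It follows that $\Psi$ is constant on every segment in $\mathcal E$ with direction in $C_c^\infty(0,\infty)$.

Now let $x$ be smooth and inner, and let $\psi$ be a smooth direction. We claim that $F(x+s\psi)=F(x)$ for small $s$. By latency, we may alter $\psi$ on $[0,\ell)$ so that it vanishes near 0 and has integral zero. For small $s$, the functions $E$ belonging to $x$ and $x+s\psi$ are then joined by a segment of the kind just considered. This proves the claim.

Consequently $F(\bar B+\psi)=F(\bar B)$ whenever $\psi$ is a smooth direction and $\bar B+\psi$ is inner. Such histories are dense in $X$, as one sees by smoothing the functions $Px$ in the proof of theorem 1. So $F$ is constant.

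*Part 2.* The functions $y$ are uniformly bounded and uniformly Lipschitz. The correspondence $x\leftrightarrow y$ is bi-Lipschitz for $\|\cdot\|_T$, because $x=y/(\rho E)$ and $E=1-\int_0^\tau y\ge e^{-\rho B_1T}$ on $[0,T]$.

The class $A_k^\pm$ contains all continuous functions of any $k$ synaptic outputs. As $\lambda\to\infty$, the output of a synapse with $w=\lambda$ converges uniformly to $\rho x(0)^2$ in the facilitating case and to $\rho x(0)$ in the depressing case. Hence $A_k^\pm$ contains all continuous functions of $x(0),\hat y(\lambda_1),\dots,\hat y(\lambda_{k-1})$. Lemma 3, applied to $y$, gives the upper bound as before. For $k=1$ a constant suffices.

For the lower bound, let $N=C_0k$ and $\Delta=T/N$, and fix a nonzero $b\in C_c^\infty(0,1)$. Put

$$E_a(\tau)=e^{-\rho\bar B\tau}+\varepsilon\Delta^2\sum_{n=0}^{N-1}a_n\,b(\tau/\Delta-n),\qquad a\in[-1,1]^N .$$

The perturbation is supported in $(0,T)$ and has $C^2$ norm $O(\varepsilon)$, uniformly in $k$ and $a$. For a small $\varepsilon$ independent of $k$, each $E_a$ therefore comes from a history $x_a$ with $x_a(0)=\bar B$. The bi-Lipschitz correspondence gives $\|x_a-x_{a'}\|_T\ge c'\Delta\|a-a'\|_\infty$, with $c'>0$ independent of $k$. Thus $c'\Delta\,\Phi(a)$ extends to a filter in $\mathcal L_T$. Since $\hat E_a(\lambda)$ is affine in $\sum_na_ne^{-\lambda\Delta n}$, lemma 4 applies. ∎

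**4.2 Adding Membrane Dynamics.** Suppose that each synapse 1.1 is followed by a linear filter with exponential impulse response, as in section 3.6 of Maass and Sontag (2000). The input to a gate is then a sum of terms

$$w\int_0^\infty e^{-\mu s}x(s)\Big(1+\rho\int_0^\infty e^{-\lambda\tau}x(s+\tau)\,d\tau\Big)ds,\qquad\mu,\lambda,\rho>0. \tag{4.1}$$

An impulse response with several exponentials just increases the number of terms. Lemma 2 no longer applies, but multiplicity still cannot be traded for width.

**Theorem 5.** *For every $k$, the gates whose input is a sum of at most $k$ terms 4.1 do not span a dense subspace of $C(X)$.*

**Proof.** By continuity we may assume that $\lambda\ne\mu$ in every term. Consider the histories 3.5, with $N$ to be chosen, and put $v=e^{-\mu\Delta}$ and $z=e^{-\lambda\Delta}$. Direct integration turns 4.1 into

$$c_0+c_1\sum_nv^na_n+c_2\sum_nz^na_n+c_3\sum_nv^na_n^2+c_4\sum_{n<n'}v^nz^{n'-n}a_na_{n'},$$

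with $c_0,\dots,c_4$ independent of $a$. The input to a gate is thus a fixed polynomial $p(a,\theta)$, where $\theta\in\mathbb R^{7k}$ depends on the gate. Its degree in each component of $\theta$ is at most $N$.

For $S\subseteq\{0,\dots,N-1\}$, let $\partial_S=\prod_{n\in S}\partial/\partial a_n$. For smooth $f$ we have

$$\partial_Sf(p)=\sum_{j=0}^Nf^{(j)}(p)\,R_{S,j}(a,\theta),$$

with polynomials $R_{S,j}$ of degree at most $N^2$ in each component of $\theta$. Require that $\sum_Sq_S(a)R_{S,j}(a,\theta)=0$ for all $j$ and $\theta$. This imposes at most $(N+1)(N^2+1)^{7k}$ homogeneous linear equations on $2^N$ unknowns $q_S$ over the field of rational functions of $a$.

For large $N$ there is a nonzero solution, which we may take to be polynomial. The nonzero operator $D=\sum_Sq_S\partial_S$ then annihilates every $f(p(\cdot,\theta))$. Choose a test function $\chi$ on the open cube with $D^*\chi\ne0$, where $D^*$ is the formal adjoint. The functional $F\mapsto\int F(x_a)D^*\chi(a)\,da$ is continuous and nonzero on $C(X)$. Approximating $\sigma$ by smooth functions shows that it vanishes on every gate. ∎

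## 5 Conclusion

The universality of a single layer of dynamic synapses depends on bringing many time constants together at one neuron. Distributing them over arbitrarily many neurons is no substitute, although a second layer is. Maass and Sontag observed that Volterra order says little about the number of gates a filter requires. Theorem 1 shows that, once the filter has any latency, Volterra order measures another resource exactly: the number of synapses per connection. Theorem 3 shows that accuracy $\varepsilon$ on all Lipschitz filters with memory $T$ requires on the order of $B_2T/\varepsilon$ such synapses for small $\varepsilon$, at any width.

Two questions remain open. The determinant equations of lemma 2 characterize $A_k$ among filters with latency, among convergent Volterra series, and among linear-nonlinear cascades. We do not know whether they do so among all filters. We have also not treated synapses that combine depression with facilitation, or the models of section 4.1 when the utilization parameter varies between synapses.
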